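# Maximin Explanations in Credal Networks with Two or Three States

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the search for an explanation of largest lower posterior probability in a credal network. De Campos and Cozman proved that the complete (MPE) and partial (MAP) versions of this problem are $\Sigma_2^p$-complete in polytrees whose variables have unboundedly many states. We show that MAP is already $\Sigma_2^p$-complete in binary Markov chains with one observation. MPE is $\Sigma_2^p$-complete in ternary chains and in binary polytrees, and NP-complete in binary chains and trees. It has a fully polynomial approximation scheme in binary trees, but is NP-hard to approximate within $2^{\mathrm{size}^{\gamma}}$, for every $\gamma<1$, in ternary chains and binary polytrees. In multiply-connected networks, both problems and the maximin a posteriori problem for Bayesian networks are $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete.

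## 1 Introduction

A credal network describes a set of Bayesian networks over one graph. A cautious way to explain observations in such a model is to choose the instantiation whose worst-case posterior probability is largest. [de Campos and Cozman, 2005, Theorem 7] proved that this task is $\Sigma_2^p$-complete in polytrees. Their reduction uses nodes with two parents and a state for each clause of a formula. They asked whether binary variables make inference easier, and they left the multiply-connected case without a completeness result.

Later work lowered the number of states needed for NP-hardness of two simpler tasks: MAP in Bayesian networks [de Campos, 2011] and bounds on marginals in credal networks [Mauá *et al.*, 2014]. Both tasks have a fully polynomial-time approximation scheme (FPTAS) when width and cardinality are bounded [de Campos, 2011; Mauá *et al.*, 2012a]. Marginal bounds can even be computed exactly in binary polytrees [Fagiuoli and Zaffalon, 1998]. For explanations there are algorithms [Marinescu *et al.*, 2023], including one for hidden Markov models under a different independence concept and decision criterion [De Bock and de Cooman, 2014]; the area is surveyed in [Mauá and Cozman, 2020]. We know of no improvement on the 2005 complexity bounds for maximin explanations.

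We determine the exact complexity of these explanations in chains, trees, polytrees and general networks, for every bound on cardinality. Our main result is that $\Sigma_2^p$-hardness survives in a directed path of binary variables. We also show that, unless P = NP, the approximation schemes just mentioned have no counterpart for maximin explanations, even in ternary chains.

Section 2 fixes notation. Section 3 states the problems and proves two tools. Section 4 contains the results, summarized in Table 1. Section 5 lists what remains open.

## 2 Bayesian and Credal Networks

A *row* of a directed acyclic graph over categorical variables is a variable together with an instantiation of its parents. A Bayesian network attaches one distribution to each row, and its joint distribution is their product.

**Definition** A credal network attaches to each row the convex hull of a finite list of rational distributions, called *vertices*. A *selection* picks one vertex in each row, and so defines a Bayesian network $P$.

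A row is *precise* if it has one vertex, and *vacuous* if its vertices are all the point masses. We adopt strong independence, so that
$$\underline P(q|e)=\min_P P(q,e)/P(e),$$
where $P$ ranges over selections. Numerator and denominator are affine in each row, so minimizing over the convex hulls gives the same value. If some selection has $P(e)=0$, we set $\underline P(q|e)=0$. This never happens in our reductions.

A *chain* is a directed path. A *polytree* is a connected graph without undirected cycles, and a *tree* is a polytree with at most one parent per node. `BIW` denotes the networks of bounded induced-width of [de Campos and Cozman, 2005]. A network is *binary* (*ternary*) if each variable has at most two (three) states.

## 3 Reasoning

The following problems come from [de Campos and Cozman, 2005]. In each of them $e$ is the evidence and $r\ge0$ is rational.

**Definition** `CN-MAP`: given a credal network and a set $Q$ of unobserved variables, does some instantiation $q$ of $Q$ satisfy $\underline P(q|e)>r$? `CN-MPEe` is the case where $Q$ contains every unobserved variable.

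**Definition** `BN-MmAP`: given a Bayesian network and disjoint sets $A,B$ of unobserved variables, does some instantiation $a$ satisfy $\min_b P(a,b|e)>r$?

We call $q$ an *explanation*, and $\max_q\underline P(q|e)$ the *value* of the instance. A row is *used* if $(q,e)$ instantiates its variable and agrees with its parent instantiation on every parent. The first lemma isolates a mechanism that appears in the proof of Theorem 7 of [de Campos and Cozman, 2005]: an explanation fixes the vertices of the rows that it uses.

**Lemma 1** *Suppose $P(e)>0$ for all selections. In a used row of a binary variable, let $p$ be the probability of the instantiated state. However the other rows are chosen, $P(q|e)$ is nondecreasing in $p$.*

**Proof** We have $P(q,e)=cp$ and $P(e)=Ap+B(1-p)$, with $c,A,B\ge0$ independent of $p$. The ratio has derivative $cB/P(e)^2\ge0$. □

Such a row can thus be *pinned* at its least $p$. The second lemma, a variant of one in [Mauá *et al.*, 2014], lets us work with real parameters.

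**Lemma 2** *Let a network have $\nu$ nodes and $P(e)\ge\beta$ for all selections. If each vertex moves by at most $\theta<\beta/\nu$ in total variation, then each $P(q|e)$ moves by at most $2\nu\theta/\beta$.*

**Proof** Couple the old network $P$ and the new network $P'$ node by node, in topological order. They disagree with probability at most $\nu\theta$. Hence
$$|P'(q|e)-P(q|e)|\le\frac{|P'(q,e)-P(q,e)|+P'(q|e)\,|P'(e)-P(e)|}{P(e)}\le\frac{2\nu\theta}{\beta}.\qquad\square$$

In every reduction below, parameters and thresholds can be computed to $b$ bits in time polynomial in $b$ and the input. Both $\beta$ and the gap between positive and negative instances are at least $2^{-\mathrm{poly}}$. So all our hardness results hold with rational, strictly positive probabilities.

## 4 Complexity results

| Problem | *Binary chain* | *Binary tree* | *Binary polytree* | *Ternary chain* | *Multiply-connected* |
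|---|---|---|---|---|---|
| `CN-MAP` | $\Sigma_2^p$-Complete (1) | $\Sigma_2^p$-Complete (1) | $\Sigma_2^p$-Complete (1) | $\Sigma_2^p$-Complete (1) | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-Complete (5) |
| `CN-MPEe` | NP-Complete (2) | NP-Complete (2) | $\Sigma_2^p$-Complete (3) | $\Sigma_2^p$-Complete (3) | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-Complete (5) |
| Approximating `CN-MAP` | Open | NP-Hard (4) | NP-Hard (4) | NP-Hard (4) | NP-Hard (4) |
| Approximating `CN-MPEe` | FPTAS (2) | FPTAS (2) | NP-Hard (4) | NP-Hard (4) | NP-Hard (4) |

Table 1: Results for credal networks. The numbers point to the list below.

1. Theorem 4. Membership in $\Sigma_2^p$ for polytrees and `BIW` networks is known [de Campos and Cozman, 2005]: for every explanation and selection, $P(q,e)>rP(e)$ is a polynomial-time test. The same bound applies to `CN-MPEe` and `BN-MmAP`.
2. Theorem 5.
3. Theorem 7. By item 1, the entries for ternary chains extend to trees, polytrees and `BIW` networks with any larger cardinality.
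4. Theorem 8, for every factor $2^{\mathrm{size}^{\gamma}}$ with $\gamma<1$.
5. Theorem 10, which also covers `BN-MmAP`. The previous bounds were $\mathrm{NP}^{\mathrm{PP}}$-hardness for `CN-MAP` and `BN-MmAP`, and $\Sigma_2^p$- and PP-hardness for `CN-MPEe`.

Our reductions for singly connected networks make the posterior a strictly convex function of a subset sum. This device was used for NP-hardness in [Mauá *et al.*, 2014], and with a concave function in [de Campos, 2011]. The new difficulty is to let the explanation and the selection both contribute to the sum, with only two or three states to carry it.

We start from `GSS` (generalized subset sum), which is $\Sigma_2^p$-complete [Berman *et al.*, 2002]: *Given integers $a_1,\dots,a_n,b_1,\dots,b_m,T$, is there $x\in\{0,1\}^n$ such that $\sum_i a_ix_i+\sum_j b_jy_j\ne T$ for all $y\in\{0,1\}^m$?* After complementing variables and discarding zero coefficients and trivial instances, all the integers are positive.

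We also need a variant, `PAIRS`: *Given pairs of positive integers $(w_i^0,w_i^1)$, $i\le n$, and a positive integer $T$, is there $x\in\{0,1\}^n$ such that $\sum_i y_iw_i^{x_i}\ne T$ for all $y\in\{0,1\}^n$?* Such an $x$ is called *avoiding*. The next lemma parallels results on bilevel knapsack problems [Caprara *et al.*, 2014].

**Lemma 3** `PAIRS` *is $\Sigma_2^p$-hard. It is NP-hard when its integers are bounded by a polynomial in $n$.*

**Proof** Given a `GSS` instance with $n$ numbers $a_i$, put $M=1+T+\sum a_i+\sum b_j$. Take the pairs $(M,M+a_i)$ and $(b_j,b_j)$, with target $nM+T$. A subset that reaches the target must contain all $n$ large numbers, so the two instances are equivalent.

For the second claim, take a formula with three literals per clause. Give its literals and clauses distinct labels in $\{1,\dots,L\}$. For a literal $\ell$ and a clause $c$ define
$$F_\ell=(1,0,0,\ell,\ell),\qquad G_\ell=(0,1,1,-\ell,-\ell),$$
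$$D_{c,1}=(1,0,0,c,c),\qquad D_{c,2}=(0,1,0,-c,0),\qquad D_{c,3}=(0,0,1,0,-c).$$
Each variable, with literals $\ell$ and $\bar\ell$, gives the pair $(F_\ell,F_{\bar\ell})$; choosing $F_\ell$ declares $\ell$ false. The $j$th literal $\ell$ of clause $c$ gives the pair $(G_\ell,D_{c,j})$. The target is $(1,1,1,0,0)$.

The only subsets that reach the target have the form $\{F_\ell,G_\ell\}$ or $\{D_{c,1},D_{c,2},D_{c,3}\}$. So a choice is avoiding exactly when it takes some $G_\ell$ in each clause and takes $G_\ell$ only for true literals. Such a choice exists exactly when the formula is satisfiable.

Let $n$ be the number of pairs, and read the vectors as integers in base $nL+2$, most significant digit first. These integers are positive and polynomially bounded. A subset sum differs from the target by at most $nL+1$ in each coordinate, so equality of integers is equivalent to equality of vectors. □

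**Theorem 4** `CN-MAP` *is $\Sigma_2^p$-Complete in binary chains, even when only the last variable is observed.*

**Proof** Membership is item 1. For hardness take a `GSS` instance and put
$$\delta=\frac{10^{-3}}{T+\sum a_i+\sum b_j},\quad u_i=\delta a_i,\quad v_j=\delta b_j,\quad\tau=\delta T,\quad\eta=\delta^2\,30^{-n-m-4}.$$
Let $s=s(x,y)=\tau-\sum u_ix_i-\sum v_jy_j$. Then $|s|\le10^{-3}$, and either $s=0$ or $|s|\ge\delta$. The chain is
$$S_0\to H_1\to S_1\to\cdots\to H_m\to S_m\to U_0\to X_1\to U_1\to\cdots\to X_n\to U_n\to E.$$
The evidence is $E=1$. The set $Q$ contains every other variable except the $H_j$. The selection will choose $y$ in the first part of the chain, and the explanation will choose $x$ in the second.

*First part.* Let $P(S_0=0)=1/10$ and
$$P(H_j=0|S_{j-1}=0)=1,\qquad P(H_j=0|S_{j-1}=1)=\lambda_j,$$
$$P(S_j=0|H_j=1)=0,\qquad P(S_j=0|H_j=0)\in[e^{-v_j}/10,\ 1/10],$$
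where $\lambda_j=10(e^{\eta v_j}-1)/(e^{\eta v_j}-e^{-v_j})$. Note that $0<\lambda_j\le20\eta$. Write the selected endpoint as $k_j=e^{-v_jy_j}/10$ with $y_j\in\{0,1\}$. The choice of $\lambda_j$ gives
$$P(S_j=1|S_{j-1}=1)=1-\lambda_jk_j=(1-\lambda_j/10)\,e^{\eta v_jy_j}.\tag{1}$$
For $z_j=P(S_j=0)$ we have $z_j=k_jz_{j-1}+k_j\lambda_j(1-z_{j-1})$, and the last term lies in $[0,2\eta]$. Since $k_j\le1/10$, it follows that $0\le z_m-z_0\prod k_j\le3\eta$. Therefore
$$z_m=10^{-m-1}e^{-\sum v_jy_j}(1+\omega),\qquad 0\le\omega\le10^{m+2}\eta.\tag{2}$$

*Second part.* Let $f=9/10$. Set $P(U_0=1|S_m=1)=f$ and $P(U_0=1|S_m=0)=f-1/10$, so that $P(U_0=1)-f=-z_m/10$. For $c\in\{0,1\}$ put
$$t_{i,c}=\tfrac56e^{-cu_i},\qquad p_{i,c}=\frac{t_{i,c}}{1+ft_{i,c}},\qquad h_{i,c}=f(1-d_it_{i,c}),$$
where $d_i$ solves the linear equation
$$p_{i,1}(f+d_i)=e^{\eta u_i}(1-p_{i,0})\,h_{i,0}.\tag{3}$$
We have $0.475\le p_{i,1}<p_{i,0}=10/21$. At $d_i=0.04$ the left side of (3) is below $0.45$ and the right side is above it. At $d_i=0.06$ the opposite holds. So $0.04<d_i<0.06$ and $0.85<h_{i,0}<h_{i,1}<f$. Define
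$$P(X_i=1|U_{i-1}=0)=0,\qquad P(X_i=1|U_{i-1}=1)\in[p_{i,1},p_{i,0}],$$
$$P(U_i=1|X_i=1)=f+d_i,\qquad P(U_i=1|X_i=0)\in[h_{i,0},h_{i,1}].$$
If the endpoints $p_{i,c}$ and $h_{i,c}$ are selected, then $(f+d_i-h_{i,c})p_{i,c}=d_it_{i,c}$. Consequently
$$P(U_i=1)-f=d_it_{i,c}\,\big(P(U_{i-1}=1)-f\big).\tag{4}$$
Finally let $D=10^{-m-2}\prod_i(5d_i/6)\ge30^{-n-m-2}$, and set
$$P(E=1|U_n=c)=\tfrac12\big(1+|\eta|e^\tau(c-f)/D\big)\in[0.4,0.6].$$

*Best explanations.* Call the $S_j$ and $U_i$ *separators*. Suppose $q$ sets some separator to 0, and consider the last such separator. Fix any selection and sum out the $H_j$. Then $P(q,e)$ is a product of transition probabilities, and two of them involve this separator.

Every separator equals 1 with probability at least $0.8$, whatever precedes it. So those two factors have product at most $0.2$. If we switch the separator to 1, their product is at least $0.8\cdot0.4$, because the next instantiated variable is a separator set to 1, some $X_i$, or $E$. Thus the switch does not decrease $P(q|e)$ for any selection. We may assume that all separators equal 1, so that $q$ is determined by the values $x$ of the $X_i$.

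*Worst selections.* If $x_i=0$, Lemma 1 pins the two intervals with index $i$ in the second part at $p_{i,0}$ and $h_{i,0}$. If $x_i=1$, it pins the first of them at $p_{i,1}$. In that case the second does not affect $P(q,e)$. Raising it raises $P(e)$, because in every later transition state 1 is more likely after 1 than after 0. So $h_{i,1}$ is a minimizing choice. Hence the endpoints with $c=x_i$ are selected, and only $y$ remains free.

*The posterior.* By (1) and (3), $P(q,e)=Ce^{-\eta s}$, where $C\ge2^{-\mathrm{poly}}$ is a computable product that does not depend on $x$ or $y$. By (2) and (4), $P(e)=\frac12(1-\eta e^s(1+\omega))$. Using $|\ln(1-w)+w|\le w^2$ for $|w|\le1/2$, we get
$$\ln P(q|e)=\ln(2C)+\eta(e^s-s)+\xi,\qquad|\xi|\le10^{m+3}\eta^2\le|\eta|\delta^2/30.\tag{5}$$
Now $e^s-s$ equals 1 at $s=0$, and is at least $1+\delta^2/3$ at every other possible $s$. So in a positive instance the logarithm of the value is at least $\ln(2C)+\eta+0.3\,\eta\delta^2$. In a negative instance it is at most $\ln(2C)+\eta+\eta\delta^2/30$. Lemma 2 completes the reduction. □

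This proof needs the variables $H_j$ to be summed out. When nothing is summed out, binary trees drop one level in the hierarchy.

**Theorem 5** `CN-MPEe` *is NP-Complete in binary chains and in binary trees, and has an FPTAS there.*

**Proof** *Membership.* Fix a complete explanation and pin all used rows. For a node $V$, let $L_V$ be the product of the pinned probabilities in its subtree. Let $M_V(c)$ be the largest probability of the evidence in that subtree, given that the parent of $V$ has state $c$. Then
$$M_V(c)=\max_p\sum_v p(v)\prod_{W\text{ child of }V}M_W(v).\tag{6}$$
Here $v$ ranges over the states compatible with $e$, and $p$ ranges over the vertices that remain in the row $(V,c)$ after pinning. Indeed, by induction one selection attains both $M_W(0)$ and $M_W(1)$ for every child $W$, and the two rows of $V$ are then optimized separately.

The same recursion, with minima and without pinning, decides beforehand whether some selection has $P(e)=0$. If none does, Lemma 1 gives $\underline P(q|e)=L_{\rm root}/M_{\rm root}$. So an explanation can be checked in polynomial time.

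*Hardness.* We reduce from subset sum: *Given positive integers $a_1,\dots,a_n,T$, does $\sum a_ix_i=T$ for some $x\in\{0,1\}^n$?* Keep only the chain $U_0\to X_1\to\cdots\to U_n\to E$ of Theorem 4, with $m=0$, and make three changes:
$$P(U_0=1)=1,\qquad\eta=-\delta^2\,30^{-n-4},\qquad D=\tfrac1{10}\prod_i(5d_i/6).$$
All unobserved variables now belong to $Q$. The bounds on $d_i$ and the arguments on explanations and selections are unchanged. Since $P(U_0=1)-f=1/10$, equation (4) gives $P(e)=\frac12(1-\eta e^s)$, and (5) holds again.

Because $\eta<0$, the logarithm of the value is at least $\ln(2C)+\eta-|\eta|\delta^2/30$ if some $x$ has $s=0$. Otherwise it is at most $\ln(2C)+\eta-0.3\,|\eta|\delta^2$.

*Approximation.* We use the trimming technique of [de Campos, 2011; Mauá *et al.*, 2012a]. Let the tree have $\nu$ nodes, let $0<\varepsilon\le1$, and put $\theta=\varepsilon/(8\nu)$. For each node $V$ and each state that the explanation may give its parent, compute a list of triples $(L_V,M_V(0),M_V(1))$, each stored with an explanation of the subtree. To do so, consider each admissible state of $V$. Multiply the children's lists coordinatewise, one child at a time. Then apply (6) and multiply $L$ by the pinned probability of $V$.

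After each operation, keep one triple in each cell of a geometric grid of ratio $1+\theta$, treating zero as a separate interval in each coordinate. Nonzero coordinates lie in $[2^{-\mathrm{poly}},1]$, so the lists have size polynomial in the input and $1/\varepsilon$.

Multiplicative errors multiply under products. They are not increased by (6), which is monotone and homogeneous in the products over children. Each explanation passes through at most $2\nu$ trimmings. So some retained explanation matches an optimal one within $(1+\theta)^{2\nu}$ in each coordinate. Its ratio $L/M$ is within $(1+\theta)^{4\nu}\le1+\varepsilon$ of the value. □

The next lemma yields both exact hardness and hardness of approximation. For a `PAIRS` instance put
$$\delta=\frac{10^{-3}}{n\big(T+\sum_i(w_i^0+w_i^1)\big)},\quad v_i^c=\delta w_i^c,\quad\tau=\delta T,\quad s(x,y)=\sum_iy_iv_i^{x_i}-\tau.$$
As before, $|s|\le10^{-3}$, and either $s=0$ or $|s|\ge\delta$.

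**Lemma 6** *From a* `PAIRS` *instance one can construct, in polynomial time and with computable real parameters, an instance of each of the following:*

*(a)* `CN-MPEe` *in a ternary chain with only the last variable observed;*

*(b)* `CN-MPEe` *in a binary polytree with at most three parents per node;*

*(c)* `CN-MAP` *in a binary tree.*

*In each case $P(e)\ge2^{-\mathrm{poly}}$ for all selections, and $Q$ contains variables $X_1,\dots,X_n$. Explanations with $X\notin\{0,1\}^n$ have lower probability zero. For $x\in\{0,1\}^n$, the best explanation with $X=x$ has lower probability*
$$C\min_y\psi(s(x,y)).$$
*Here $C\ge2^{-\mathrm{poly}}$ is computable and independent of $x$, $\psi(0)=1$, and $\psi(s)\ge1+s^2/5$ for $|s|\le10^{-3}$.*

**Proof** *(a)* The chain is $X_1\to S_1\to\cdots\to X_n\to S_n\to E$. The $X_i$ and $S_i$ have states $0,1,*$. The state $*$ is absorbing along them. The root $X_1$ is uniform on $\{0,1\}$, and so is $X_i$ given $S_{i-1}\ne*$.

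Let $\rho=1-1/(4n)$. For $c\in\{0,1\}$, the row of $S_i$ given $X_i=c$ has three vertices. We describe each by the pair $(P(S_i=0),P(S_i\ne*))$:
$$(1,1),\qquad(1/2,\ \rho),\qquad\big(e^{-v_i^c}/2,\ \rho(2e^{v_i^c}-1)\big).$$
These are distributions because $v_i^c\le10^{-3}/n$. Let $P(E=1|S_n=*)=0$, and let $P(E=1|S_n)=e^{-\tau}/(2\rho^n)\le2/3$ otherwise. We observe $E=0$. If $\sigma_i$ is the average of the second coordinates selected in the two rows of $S_i$, then
$$P(e)=1-\frac{e^{-\tau}}{2\rho^n}\prod_i\sigma_i\ge\frac13.$$

Selecting the first vertex everywhere gives probability zero to every explanation except those with all $S_i=0$ and $X=x\in\{0,1\}^n$. Fix one of these. The unused row of $S_i$ affects only $P(e)$, so the second vertex is a minimizing choice there. In the used row, the second vertex gives a smaller $P(q,e)$ and a larger $P(e)$ than the first.

Write $y_i=0$ or $y_i=1$ according as the used row takes the second or third vertex. Then $\sigma_i=\rho\exp(y_iv_i^{x_i})$, so $P(e)=1-e^s/2$. Also $P(q,e)=C'e^{-s}$ with $C'=4^{-n}e^{-\tau}P(E=0|S_n=0)$. The claim follows with $C=2C'$ and
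$$\psi(s)=\frac1{e^s(2-e^s)}=\frac1{1-(e^s-1)^2}.$$

*(b)* For each $i$ take roots $X_i,R_i,Z_i$, a child $Y_i$ of $R_i$, and a node $G_i$ with parents $X_i,Y_i,Z_i$. Let $P(X_i=1)\in[1/3,2/3]$, and let $R_i$ and $Z_i$ be uniform. If $R_i=0$ then $Y_i=0$. The row of $Y_i$ given $R_i=1$ is vacuous. Put
$$\varphi(v,1)=e^{-v}(1-\tau+nv)/2,\qquad\varphi(v,0)=e^{-v}(1+\tau-nv)/2,$$
and define
$$P(G_i=1|X_i=c,Y_i=0,Z_i=z)=\varphi(0,z),$$
$$P(G_i=1|X_i=c,Y_i=1,Z_i=z)=4\varphi(v_i^{1-c},z)-2\varphi(v_i^c,z)-\varphi(0,z).$$
All these values of $\varphi$ are within $0.002$ of $1/2$, so the probabilities lie in $[0.4,0.6]$.

Join the pieces by an averaging chain, as is done for utilities in [Mauá *et al.*, 2012b]. The node $S_1$ copies $Z_1$. For $i>1$, the node $S_i$ copies $Z_i$ with probability $1/i$ and copies $S_{i-1}$ otherwise. Thus $P(S_n=1|Z)=\frac1n\sum Z_i$. We observe $S_n=1$ and all $G_i=1$. Considering the event that all $Z_i=1$ shows $P(e)\ge5^{-n}$.

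An explanation that uses a vacuous row has lower probability zero. So we may assume that it sets all $R_i=Y_i=0$. Lemma 1 pins $P(X_i=x_i)=1/3$. Then $P(q,e)$ depends only on the values given to the $Z_i$ and $S_i$. Its maximum $C'\ge2^{-\mathrm{poly}}$ over those values can be computed by dynamic programming along the chain.

The vacuous rows select $P(Y_i=1)=y_i/2$ with $y_i\in\{0,1\}$. Averaging over $X_i$ gives
$$P(G_i=1|Y_i=1,Z_i=z)=2\varphi(v_i^{x_i},z)-\varphi(0,z).$$
Averaging also over $Y_i$ gives $P(G_i=1|Z_i=z)=\varphi(\bar v_i,z)$, where $\bar v_i=y_iv_i^{x_i}$. Hence $P(G_i=1)=e^{-\bar v_i}/2$ and $P(Z_i=1|G_i=1)=(1-\tau+n\bar v_i)/2$. The pieces are independent, so
$$P(e)=2^{-n}e^{-\sum\bar v_i}\cdot\frac{1-\tau+\sum\bar v_i}{2}=2^{-n-1}e^{-\tau}e^{-s}(1+s).$$
The claim follows with $C=2^{n+1}e^\tau C'$ and $\psi(s)=e^s/(1+s)$.

*(c)* To give *weights* $(g_c,g'_c)\in(0,1]^2$ to the states $c$ of a node, attach two leaves to it. The first is observed at 1 and has $P(1|c)=g_c$. The second belongs to $Q$ and has $P(1|c)\in[g'_c,1]$. An explanation that sets the second leaf to 0 has lower probability zero. If it sets the leaf to 1, the lower endpoints are a minimizing choice, since that leaf does not affect $P(e)$. So state $c$ contributes a factor $g_c$ to $P(e)$ and a factor $g_cg'_c$ to $P(q,e)$.

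Take a uniform root $V$ and paths $V\to H_i\to J_i\to X_i$. The $X_i$ belong to $Q$, while $V,H_i,J_i$ are summed out. Fix $i$ and write $t_c=\exp(v_i^c)$. The rows are as follows:

- If $V=0$ then $H_i=0$. The row of $H_i$ given $V=1$ is vacuous.
- $P(J_i=c|H_i=0)$ is proportional to $t_c^{-2}$. The row of $J_i$ given $H_i=1$ is vacuous.
- $P(X_i=c|J_i=c)=1/3$ for both $c$.

Give state $c$ of $J_i$ the weights $(t_c/2,t_c/2)$. Given $H_i=0$, the subtree of $J_i$ contributes $\alpha=\sum_cP(J_i=c|H_i=0)\,t_c/2$ to $P(e)$. It contributes $\alpha'=1/(4t_0^{-2}+4t_1^{-2})$ to $P(q,e)$, for either value of $x_i$. Note that $\alpha\in[0.5,0.51]$ and $\alpha'\in[0.125,0.126]$. Give state 0 of $H_i$ the weights $(1/(4\alpha),\alpha/(6\alpha'))$, and state 1 the weights $(1/2,1)$. The subtree of $H_i$ then contributes the following factors to $(P(e),P(q,e))$:

- $(1/4,\ 1/24)$ if $H_i=0$;
- $(t_c/4,\ t_c^2/24)$ if $H_i=1$ and $J_i=c=x_i$;
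- $(t_c/4,\ 2t_c^2/24)$ if $H_i=1$ and $J_i=c\ne x_i$.

Give $V=0$ the weights $(1,1)$, and $V=1$ the weights $(e^{-\tau},e^{-\tau}/3)$. For the branch $V=1$, a selection picks one of the three cases for each $i$. Suppose it picks the third case $j$ times. Let $\sigma+\tau$ be the sum of the numbers $v_i^c$ picked in the second and third cases. Then $|\sigma|\le10^{-3}$, $P(e)=4^{-n}(1+e^\sigma)/2$, and
$$P(q|e)=\frac23\,6^{-n}\cdot\frac{3+2^je^{2\sigma}}{2(1+e^\sigma)}.$$
The last fraction exceeds $1.2$ if $j\ge1$, and is below $1.01$ if $j=0$. So the minimum has $j=0$, in which case $\sigma=s(x,y)$ and $y$ is arbitrary. The claim follows with $C=\frac23 6^{-n}$ and
$$\psi(s)=1+\frac{(e^s-1)^2}{2(1+e^s)}.$$
Replacing $V$ by a path of deterministic copies makes the degree bounded. □

**Theorem 7** `CN-MPEe` *is $\Sigma_2^p$-Complete in binary polytrees. It is also $\Sigma_2^p$-Complete in ternary chains, even when only the last variable is observed.*

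**Proof** Membership is item 1. In Lemma 6(a) and (b), the value is at least $C(1+\delta^2/5)$ if an avoiding choice exists, and equals $C$ otherwise. Apply Lemmas 2 and 3. □

**Theorem 8** *Fix $\gamma<1$. Unless P = NP, no polynomial-time algorithm approximates the value, or finds an explanation that attains it, within a factor $2^{\mathrm{size}^\gamma}$, for any of the following:* `CN-MPEe` *in ternary chains,* `CN-MPEe` *in binary polytrees, and* `CN-MAP` *in binary trees.*

**Proof** Apply Lemma 6 to the polynomially bounded instances of Lemma 3, so that $1/\delta$ is polynomial. Round with Lemma 2 so that lower probabilities move by at most $C\delta^2/100$. Choose a rational $r$ between $C(1+\delta^2/100)$ and $C(1+\delta^2/50)$. An explanation whose $X$-part is not avoiding has lower probability at most $r$. If an avoiding choice exists, the value is at least $r(1+\delta^2/8)$.

Take $k$ copies of the network. Make a precise root of each copy a child of an observed leaf of the preceding copy, with every new row equal to the old prior. The result is again a chain, a polytree or a tree. The copies remain independent, so lower probabilities multiply. The value is therefore at most $r^k$ in a negative instance, and at least $r^k2^{k\delta^2/8}$ in a positive one.

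The size is at most $k\log k$ times a polynomial in the original input. Since $\gamma<1$, a polynomial $k$ gives $\mathrm{size}^\gamma<k\delta^2/8$. An approximation of the value then decides the instance.

In a positive instance, an approximately optimal explanation has lower probability above $r^k$. So it contains an avoiding choice in some copy. This can be verified by dynamic programming, because the integers are polynomially bounded. □

We turn to `BN-MmAP`. Theorem 8 of [de Campos and Cozman, 2005] proves its $\Sigma_2^p$-completeness in polytrees of unbounded cardinality. Binary trees suffice.

**Theorem 9** `BN-MmAP` *is $\Sigma_2^p$-Complete in binary trees, even without evidence.*

**Proof** Membership is item 1. Take a `GSS` instance, with $\delta,u_i,v_j,\tau,s$ as in Theorem 4. A root with states $+$ and $-$ has children $A=\{X_i\}$ and $B=\{Y_j\}$. The child associated with the number $w\in\{u_i,v_j\}$ has $P(1|\pm)=e^{\pm w}/(1+e^{\pm w})$. Let $P(\pm)$ be proportional to $e^{\mp\tau}\prod(1+e^{\pm w})$, where the product is over all children.

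Then $P(x,y)=C\cosh s(x,y)$ for a computable $C\ge2^{-\mathrm{poly}}$. So $\max_x\min_yP(x,y)$ is at least $C(1+\delta^2/2)$ in a positive instance, and equals $C$ in a negative one. Apply Lemma 2. As before, the root may be replaced by a path of copies. □

**Theorem 10** `CN-MPEe`, `CN-MAP` *and* `BN-MmAP` *are $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-Complete in multiply-connected networks, even with binary variables, two parents per node and at most one observation.*

**Proof** For membership, guess $q$ and ask whether every selection satisfies $P(q,e)>rP(e)$. For a fixed selection this test is in $\mathrm{P}^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$. For `BN-MmAP`, quantify over $b$ instead of selections.

For hardness we use the identity $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}=\exists\forall\mathsf C\,\mathrm P$ in the counting hierarchy [Wagner, 1986; Torán, 1991]. It makes the following problem complete: *Given a circuit $\phi(x,y,z)$ of fan-in two, with $n,m,k\ge1$ inputs of the three kinds, is there $x$ such that $\mu(x,y)>1/2$ for all $y$, where $\mu(x,y)$ is the fraction of strings $z$ that satisfy $\phi$?* Note that $\mu>1/2$ implies $\mu\ge1/2+2^{-k}$.

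Let $\varepsilon=2^{-k-2}/(n+m)$. Take roots $X_i$ with $P(X_i=1)\in[\varepsilon,1-\varepsilon]$, roots $R_j$ with $P(R_j=0)=\varepsilon$, and uniform roots $Z_1,\dots,Z_k,W$. Each $R_j$ has a child $Y_j$, which is 0 if $R_j=0$ and vacuous if $R_j=1$. Deterministic nodes compute $O=\phi(\neg X,Y,Z)$. A last node $E$ equals 1 exactly when $W=0$ or $O=0$. We observe $E=1$, so that $P(e)=1-P(O=1)/2$.

A complete explanation of positive lower probability sets all $R_j=Y_j=0$ and respects the deterministic nodes. For each $x$, such an explanation exists with $W=0$. Lemma 1 pins $P(X_i=x_i)=\varepsilon$, so $P(q,e)=L:=\varepsilon^{n+m}2^{-k-1}$.

The vacuous rows select a string $y$, and $(\neg X,Y)=(x,y)$ with probability at least $1-(n+m)\varepsilon$. Thus $|P(O=1)-\mu(x,y)|\le2^{-k-2}$. It follows that the value exceeds $L/(3/4-2^{-k-2})$ exactly in the positive instances. This proves hardness of `CN-MPEe`, and hence of `CN-MAP`.

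For `BN-MmAP`, take uniform roots $X,Y,Z$ and compute $O=\phi(X,Y,Z)$. Add a child $O'$ of $O$ with $P(O'=1|O)=(1+O)/2$. Let $A=X\cup\{O'\}$ and $B=Y$. Then
$$P(x,y,O'=1)=2^{-n-m}\,\frac{1+\mu(x,y)}2,\qquad P(x,y,O'=0)\le\frac{2^{-n-m}}2.$$
So the threshold $r=\frac34\,2^{-n-m}$ decides the instance. □

## 5 Conclusion

Maximin explanation reaches the second level of the polynomial hierarchy without large state spaces or converging arcs. For partial explanations, a binary chain with one observation is enough. For complete explanations, binary trees stay in NP and can be approximated arbitrarily well. Allowing a third state, or allowing polytrees, gives both $\Sigma_2^p$-completeness and inapproximability. Theorem 10 supplies the completeness results that were missing from the table of [de Campos and Cozman, 2005].

Some questions remain. The gap in Theorem 4 is exponentially small, so that theorem does not decide whether `CN-MAP` can be approximated in binary chains. The polytrees of Lemma 6(b) have nodes with three parents, and we have not shown that two are enough for `CN-MPEe` with binary variables. Finally, our chains have time-dependent rows, and we do not know the complexity of the homogeneous case.
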